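\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,cite}
\allowdisplaybreaks[1]

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Span}{{\rm Span}}

\title{The capacity of vector-linear function computation over three-layer networks with circular-arc access}
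\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider three-layer networks whose middle nodes can be placed on a circle so that each source is observed by consecutive nodes. For every such network and every prescribed linear target over a finite field, we determine the computing capacity and the whole region of achievable loads. The capacity is given by an explicit linear program and can be computed in polynomial time. A zero-error linear code attains it, and neither nonlinear coding nor a vanishing error probability increases it. The codes are built from parity checks attached to arcs of the circle, and the converse recovers the number of checks on each arc from the entropies of an arbitrary code. We then turn to the cyclic network with $s$ sources and $s$ middle nodes, each observing $r$ consecutive sources. Every MDS target of rank $k$ has capacity $\min\{r+k-1,s\}/k$ on this network, which closes the gap left by Xu and Ge. For $r+k-1\le s$ and the larger class of targets in which every $k$ cyclically consecutive columns are independent, we characterize those of capacity $(r+k-1)/k$. We also prove a lower bound for this class, which is attained by interleaved sums when $k$ divides $s$.
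\end{abstract}

\begin{IEEEkeywords}
Network function computation, vector-linear functions, three-layer network, circular-arc access, submodularity, cyclic network.
\end{IEEEkeywords}

\section{Introduction}

In distributed learning and data aggregation, a server often needs a few linear combinations of data that are stored, with overlaps, at several workers. The overlaps allow the workers to share the communication. How much each worker saves depends on who stores what, and also on the coefficients of the requested combinations.

Network function computation \cite{AFKZ} measures this saving by the computing capacity, the largest number of function values that the sink can obtain per network use. Cut-set arguments give upper bounds for general networks \cite{AFKZ,HTYG,GYYL}. For vector-linear targets, these bounds can be loose even with three sources and three relays \cite{GLSZ}. An exact answer therefore requires a converse that goes beyond cuts, together with a matching code.

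This paper concerns three-layer networks, in which each middle node observes a fixed set of sources and sends one message to the sink. Xu and Ge \cite{XuGe} expressed the linear capacity of such a network as a supremum over all block lengths and all row spaces containing the lifted target. They then studied maximum distance separable (MDS) targets of rank $k$ on the cyclic network, where each of $s$ middle nodes observes $r$ consecutive sources out of $s$. Their main result \cite[Theorem~8]{XuGe} gives the capacity $C=s/k$ for $r+k-1\ge s$, and
\begin{equation}\label{eq:XG}
\left\lfloor\frac{r+k-1}{k}\right\rfloor\le C\le\frac{r+k-1}{k}\qquad\text{for } r+k-1<s.
\end{equation}
They left open the gap in \eqref{eq:XG} and the choice of an optimal row space for other targets and access systems.

We close the gap, and we find optimal codes for all targets under \emph{circular-arc access}. This condition only asks that the middle nodes observing each source be consecutive on a circle. The arcs may have different lengths, may be nested or repeated, and may be arbitrary in number. No assumption is made on the field size or on the minors of the target.

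Our approach is to attach parity checks to arcs. A check on an arc is a linear combination of the desired outputs to which the nodes of that arc will contribute nothing. It lowers the load of each of these nodes by one symbol. The checks define a valid code as soon as, for every two neighboring nodes, the checks on the arcs meeting that pair are independent. Rado's theorem converts this requirement into linear inequalities on the numbers of checks. Conversely, from any code, linear or not, we obtain numbers satisfying the same inequalities by taking second differences of a truncated conditional entropy.

Our contributions are the following.
\begin{enumerate}
\item For every linear target and every circular-arc access system, we describe the load region by finitely many explicit linear constraints (Theorem~\ref{thm:main}). Zero-error linear codes achieve the same region as arbitrary codes with vanishing error. The capacity is rational, is attained at a finite block length, and is computable in polynomial time (Corollary~\ref{cor:capacity}).

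\item On the cyclic network, we prove that every MDS target over every finite field meets the upper bound in \eqref{eq:XG} (Theorem~\ref{thm:mds}).

\item On the cyclic network with $r+k-1\le s$, we weaken the MDS assumption to the independence of every $k$ cyclically consecutive columns. We determine which of these targets meet the upper bound in \eqref{eq:XG}, and we show that all of them come within $1/(4a)$ of it, where $a=\lfloor(r+k-1)/k\rfloor$. When $k\mid s$, we find the exact minimum capacity in this class (Theorem~\ref{thm:consecutive}).
\end{enumerate}

Section~\ref{sec:model} sets up the model and discusses earlier work. Section~\ref{sec:codes} constructs the codes. Section~\ref{sec:capacity} states the capacity theorem and proves its converse. Section~\ref{sec:cyclic} evaluates the capacity on cyclic networks, and Section~\ref{sec:conclusion} lists some remaining questions.

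\emph{Notations.} We write $[a:b]=\{a,\ldots,b\}$, which is empty if $b<a$, and $[m]=[1:m]$. The set of residues of $[a:b]$ modulo $m$, represented in $[m]$, is $[a:b]_m$. Node indices are read modulo $m$, and $B^c=[m]\setminus B$. We put $x^+=\max\{x,0\}$. Orthogonal complements refer to the standard bilinear form. Entropies are in base $q$. A set function $d$ is submodular if $d(A)+d(B)\ge d(A\cup B)+d(A\cap B)$ for all $A,B$, and supermodular if $-d$ is submodular.

\section{Model and Preliminaries}\label{sec:model}

We first define the codes and the load regions. We then introduce circular-arc access and compare our setting with those studied before.

\subsection{The three-layer model and the load region}

We follow the notation of \cite{XuGe}. The network has sources $\sigma_1,\ldots,\sigma_s$, middle nodes $v_1,\ldots,v_m$ with $m\ge2$, and one sink. Node $v_i$ has an incoming edge from each $\sigma_j$ with $j\in\Sigma_i\subseteq[s]$, and one edge to the sink. We assume that
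\[
\Gamma(j)\triangleq\{i\in[m]:j\in\Sigma_i\}
\]
is nonempty for every $j$. The target is a matrix $T\in\F_q^{k\times s}$ of rank $k\ge1$ with columns $\bt_1,\ldots,\bt_s$. Source $\sigma_j$ holds $\bx_j\in\F_q^\ell$, and the sink wants the $\ell$ function values
\[
\bz\triangleq\sum_{j=1}^s\bx_j\otimes\bt_j\in\F_q^\ell\otimes\F_q^k .
\]

Let $\bn=(n_1,\ldots,n_m)$. In an \emph{$(\ell,\bn)$ code}, every edge entering or leaving $v_i$ carries $n_i$ symbols of $\F_q$. These symbols are an arbitrary function of what is available at the tail of the edge. The message from $v_i$ to the sink is $\by_i$, and we write $\by_B=(\by_i)_{i\in B}$ and $\by=\by_{[m]}$. The sink estimates $\bz$ from $\by$. The code is \emph{zero-error} if the estimate is always correct, and \emph{linear} if all its maps are $\F_q$-linear. Error probabilities refer to independent uniform source messages.

A sequence of codes \emph{achieves} the load vector $\bm\lambda\in\mathbb R^m$ if $\limsup n_i/\ell\le\lambda_i$ for every $i$. We consider three regions of achievable load vectors,
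\begin{equation}\label{eq:regions}
\cR_{\rm lin}\subseteq\cR\subseteq\cR_{\rm ve}.
\end{equation}
They correspond to zero-error linear codes, to all zero-error codes, and to sequences of codes whose error probability tends to zero. The \emph{computing capacity} $C$ is the supremum of $\ell/n$ over zero-error codes with $n_1=\cdots=n_m=n$. Since messages can be padded,
\[
1/C=\inf\{\lambda:(\lambda,\ldots,\lambda)\in\cR\}.
\]
The linear capacity $C_{\rm lin}$ is related to $\cR_{\rm lin}$ in the same way.

\subsection{Check spaces and circular-arc access}

For $B\subseteq[m]$, define
\[
I_B\triangleq\{j:\Gamma(j)\subseteq B\},\qquad
\sU_B\triangleq\Span\{\bt_j:j\in I_B\},\qquad
\sQ_B\triangleq\sU_B^\perp\subseteq\F_q^k .
\]
We call $\sQ_B$ the \emph{check space} of $B$. It consists of the combinations of the $k$ outputs that involve no source seen only inside $B$. As $B$ grows, $\sU_B$ grows and $\sQ_B$ shrinks, and $\sU_{[m]}=\F_q^k$.

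For cuts formed by middle-to-sink edges, the strong-partition bound of \cite{GYYL} reads
\begin{equation}\label{eq:sp}
C\cdot\Big(\dim\sU_B+\sum_{u=1}^{h}\dim\sU_{B_u}-\dim\sum_{u=1}^{h}\sU_{B_u}\Big)\le|B|
\end{equation}
for every partition $B=B_1\sqcup\cdots\sqcup B_h$ with all $I_{B_u}\ne\emptyset$; see \cite{GLSZ,XuGe}. The case $h=1$ is the cut-set bound. We use \eqref{eq:sp} only for comparison, except for the elementary case $C\le m/k$.

\begin{dfn}
An \emph{arc} is a set $[a:b]_m$ with $a\le b$. It is \emph{proper} if it differs from $[m]$. The network has \emph{circular-arc access} if the middle nodes can be numbered so that every $\Gamma(j)$ is an arc.
\end{dfn}

Whenever the access is circular-arc, we fix such a numbering. Let $\cA$ be the set of the $m(m-1)$ proper arcs, and let
\[
\cA_i\triangleq\{B\in\cA: i\in B\text{ or }i+1\in B\},\qquad i\in[m].
\]

We need the following form of Rado's theorem \cite{Rado}. A proof is also given in \cite[Lemma~1]{XuGe}.

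\begin{lem}\label{lem:rado}
Let $\mathscr W_1,\ldots,\mathscr W_h$ be subspaces of a finite-dimensional vector space. Linearly independent vectors $\mathbf w_u\in\mathscr W_u$, $u\in[h]$, exist if and only if $\dim\sum_{u\in J}\mathscr W_u\ge|J|$ for all $J\subseteq[h]$.
\end{lem}

\subsection{Related models and prior results}

\subsubsection{Vector-linear network function computation}
The closest work is \cite{XuGe}. Its formula for $C_{\rm lin}$ holds for all access systems, but it ranges over unbounded block lengths and does not bound nonlinear codes. Exact results for general targets have been obtained when one side of the network is small. Li and Xu \cite{LiXu} solved the diamond network. Guang, Li, Sun and Zhang \cite{GLSZ} solved all models with three sources and showed that \eqref{eq:sp} is not always tight. Sun \cite{Sun} allows each user to observe arbitrary linear combinations of common data. He determined the two-user region and showed that, in this wider model, $\F_q$-linear codes can be suboptimal with three users. In Theorem~\ref{thm:main}, the numbers of sources and middle nodes are both unrestricted.

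\subsubsection{Linearly separable computation}
Wan, Sun, Ji and Caire \cite{WSJC1,WSJC2} studied cyclic assignments with stragglers and with a random demand over a large field. Huang \emph{et al.} \cite{Huang} proposed an interference-alignment scheme whose cost corresponds to the upper bound in \eqref{eq:XG} when there are no stragglers and as many datasets as workers. They proved decodability for certain parameters, checked it numerically for up to $60$ datasets, and conjectured it in general. Heterogeneous assignments with generic demands are studied in \cite{Zhang}. Mathew and Krishnan \cite{MK} give cyclic schemes that serve every demand of rank $k$; without stragglers, they obtain an integer rate $a$ with $r=ak$. We do not treat stragglers. Our aim is the exact capacity of each prescribed target, however degenerate.

\subsubsection{Origin of the techniques}
Several steps of our construction come from \cite[Section~V]{XuGe}: designing the decoder through parity checks, selecting the checks by Rado's theorem and a nonvanishing polynomial, and descending from an extension field. In our terms, that construction places one check on each arc of a single length. We allow all arcs with arbitrary multiplicities and show that independence at neighboring nodes suffices. The converse then proves that this family of codes is optimal. Its second differences are modeled on the inclusion--exclusion formula for multiplicities in persistence diagrams \cite{CEH}. The independence property used for MDS targets is a form of a result of Marsh and Scott \cite[Proposition~3.5]{MS} on twisted minors indexed by two intervals. The averaging that follows it is the standard argument that a cyclically orderable matroid is uniformly dense \cite{KUM}. We prove these facts in the form needed.

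\section{Linear Codes from Parity Checks on Arcs}\label{sec:codes}

This section builds a linear code from a weight on each proper arc. The weight is the number of checks placed on that arc per function instance.

\begin{dfn}[Admissible weights]
A vector $\mu=(\mu_B)_{B\in\cA}$ of nonnegative reals is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\mu(\cF)\triangleq\sum_{B\in\cF}\mu_B\le\dim\sum_{B\in\cF}\sQ_B
\qquad\text{for all }i\in[m]\text{ and }\cF\subseteq\cA_i .
\end{equation}
Its \emph{load} at node $v_i$ is
\[
\lambda_i(\mu)\triangleq k-\sum_{B\in\cA:\,i\in B}\mu_B .
\]
\end{dfn}

The admissible vectors form a rational polytope containing $0$, and their loads are nonnegative. To verify \eqref{eq:admissible}, it is enough to consider families of arcs of positive weight.

\begin{thm}\label{thm:achievability}
Assume circular-arc access. Let $\mu$ be admissible, let $\ell$ be a positive integer such that every $\ell\mu_B$ is an integer, and put $n_i=\ell\lambda_i(\mu)$. If $t$ is a positive integer with $q^t>m$, then there is a zero-error linear $(t\ell,t\bn)$ code.
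\end{thm}

We work over $\K=\F_{q^t}$ and use the same symbol for $\sQ_B$ and its span over $\K$. This does not change any dimension in \eqref{eq:admissible}. The first lemma reduces the code to the spaces in which the middle nodes contribute to the output.

\begin{lem}\label{lem:decoder}
Let $\sD_1,\ldots,\sD_m$ be subspaces of $\K^\ell\otimes\K^k$ with $\dim\sD_i\le n_i$ and
\begin{equation}\label{eq:cover}
\K^\ell\otimes\bt_j\subseteq\sum_{i\in\Gamma(j)}\sD_i\qquad\text{for all }j\in[s].
\end{equation}
Then there is a zero-error linear $(t\ell,t\bn)$ code over $\F_q$.
\end{lem}

\begin{proof}
By \eqref{eq:cover}, there are $\K$-linear maps $E_{i,j}:\K^\ell\to\sD_i$, $i\in\Gamma(j)$, with $\sum_{i\in\Gamma(j)}E_{i,j}\bx=\bx\otimes\bt_j$ for all $\bx$. Source $\sigma_j$ sends to $v_i$ the coordinates of $E_{i,j}\bx_j$ in a fixed basis of $\sD_i$. Node $v_i$ adds what it receives and forwards the result. The sink adds the $m$ vectors described by its inputs and obtains $\sum_j\bx_j\otimes\bt_j$.

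Now expand each symbol of $\K$ in a basis over $\F_q$. All the maps remain linear. Because $T$ has entries in $\F_q$, one instance of the target over $\K$ is $t$ instances over $\F_q$.
\end{proof}

The next lemma is the only step of the construction that uses circular-arc access.

\begin{lem}\label{lem:checks}
Assume circular-arc access. Let $\sH_B\subseteq\K^\ell\otimes\sQ_B$, $B\in\cA$, be subspaces such that the sum $\sum_{B\in\cA_i}\sH_B$ is direct for every $i$. Put
\[
\sP_i\triangleq\sum_{B\in\cA:\,i\in B}\sH_B,\qquad \sD_i\triangleq\sP_i^\perp .
\]
Then $\dim\sD_i=k\ell-\sum_{B\ni i}\dim\sH_B$, and \eqref{eq:cover} holds.
\end{lem}

\begin{proof}
The sum defining $\sP_i$ is direct, which gives the dimension. We claim that, for all integers $a\le b$,
\begin{equation}\label{eq:intersection}
\bigcap_{i=a}^{b}\sP_i=\sum_{B\in\cA:\,B\supseteq[a:b]_m}\sH_B,
\end{equation}
where an empty sum is zero. For $b=a$ this is the definition. Suppose it holds for $b$. Both the right side of \eqref{eq:intersection} and $\sP_{b+1}$ are sums of some of the summands of $\bigoplus_{B\in\cA_b}\sH_B$. Their intersection is therefore the sum of their common summands. These are indexed by the proper arcs containing $[a:b+1]_m$, so the claim follows by induction.

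Since $\Gamma(j)$ is an arc, taking orthogonal complements gives
\[
\sum_{i\in\Gamma(j)}\sD_i=\Big(\sum_{B\in\cA:\,B\supseteq\Gamma(j)}\sH_B\Big)^{\perp}.
\]
If $B\supseteq\Gamma(j)$, then $\bt_j\in\sU_B$, and so $\K^\ell\otimes\bt_j$ is orthogonal to $\sH_B$. This proves \eqref{eq:cover}.
\end{proof}

It remains to select the checks.

\begin{proof}[Proof of Theorem~\ref{thm:achievability}]
For each $B\in\cA$, take $\ell\mu_B$ vectors in $\K^\ell\otimes\sQ_B$ whose coordinates, in a fixed basis of that space, are distinct indeterminates. Let $Z_i$ be the matrix whose columns are the vectors belonging to the arcs in $\cA_i$.

Fix $i$, and consider a set of columns of $Z_i$. If $\cF$ is the family of arcs to which they belong, then their number is at most
\[
\ell\mu(\cF)\le\ell\dim\sum_{B\in\cF}\sQ_B=\dim\sum_{B\in\cF}\K^\ell\otimes\sQ_B .
\]
By Lemma~\ref{lem:rado}, some evaluation gives $Z_i$ full column rank. Hence $Z_i$ has a minor $\Delta_i$ that uses all its columns and is a nonzero polynomial. We take $\Delta_i=1$ if there are no columns.

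Each indeterminate occurs in at most one column of $Z_i$, so it has degree at most $m$ in $\prod_i\Delta_i$. As $|\K|>m$, this product is nonzero at some point over $\K$. Evaluate at that point, and let $\sH_B$ be the span of the vectors belonging to $B$. Then $\dim\sH_B=\ell\mu_B$, and the hypothesis of Lemma~\ref{lem:checks} holds. That lemma gives spaces $\sD_i$ of dimension $n_i$, and Lemma~\ref{lem:decoder} gives the code.
\end{proof}

\section{Computing Capacity under Circular-Arc Access}\label{sec:capacity}

We now show that no code improves on those of Section~\ref{sec:codes}. We then derive the formula for the capacity.

\subsection{The exact load region}

\begin{thm}[Load region]\label{thm:main}
For every three-layer network with circular-arc access and every target $T\in\F_q^{k\times s}$ of rank $k$,
\[
\cR_{\rm lin}=\cR=\cR_{\rm ve}
=\big\{\bm\lambda\in\mathbb R^m:\text{some admissible }\mu\text{ has }\lambda_i(\mu)\le\lambda_i\text{ for all }i\big\}.
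\]
\end{thm}

The converse rests on two lemmas. In the construction above, $\dim\bigcap_{i\in B}\sP_i$ counts the checks shared by the nodes of $B$. The first lemma provides a substitute for this count for an arbitrary code, and does so modulo every subspace $\sV$ of the output space. It holds for any access system. We write $p_0$ and $d_0$ for the functions indexed by the zero subspace.

\begin{lem}\label{lem:entropy}
Let $\bm\lambda\in\cR_{\rm ve}$. There are functions $p_\sV:2^{[m]}\to[0,k]$, one for each subspace $\sV\subseteq\F_q^k$, such that
\begin{enumerate}
\item[(a)] $p_\sV$ is supermodular and $p_\sV(\emptyset)=k-\dim\sV$;
\item[(b)] $p_\sV(B)=p_0(B)$ whenever $\sV\subseteq\sU_B$;
\item[(c)] $p_0(\{i\})\ge k-\lambda_i$ for every $i$;
\item[(d)] $p_\sV([m])=0$.
\end{enumerate}
\end{lem}

\begin{proof}
First fix one $(\ell,\bn)$ code, and let the source messages be independent and uniform. Let $\bz_\sV$ be the class of $\bz$ modulo $\F_q^\ell\otimes\sV$. Define
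\[
d_\sV(B)\triangleq\dim\sV+\frac1\ell\Big(\sum_{i\in B}n_i-H(\by\mid\by_{B^c},\bz_\sV)\Big),
\qquad
p_\sV(B)\triangleq\big(k-d_\sV(B)\big)^+ .
\]
Clearly $d_\sV(\emptyset)=\dim\sV$ and $d_0(\{i\})\le n_i/\ell$. We have
\[
H(\by\mid\by_{B^c},\bz_\sV)=H(\by\mid\bz_\sV)-H(\by_{B^c}\mid\bz_\sV).
\]
Entropy is submodular, and complementation preserves submodularity. Hence $d_\sV$ is submodular. For $i\notin B$,
\[
d_\sV(B\cup\{i\})-d_\sV(B)=\frac1\ell\Big(n_i-H(\by_i\mid\by_{B^c\setminus\{i\}},\bz_\sV)\Big)\ge0,
\]
so $d_\sV$ is nondecreasing and $p_\sV$ takes values in $[0,k]$. Moreover,
\[
p_\sV(B)-p_\sV(B\cup\{i\})=\min\big\{d_\sV(B\cup\{i\})-d_\sV(B),\ p_\sV(B)\big\}.
\]
Both terms in the minimum are nonincreasing in $B\subseteq[m]\setminus\{i\}$. Thus $p_\sV$ is supermodular, and (a) holds.

Next suppose that $\sV\subseteq\sU_B$. Given the messages $\bx_j$ with $j\notin I_B$, the vector $\bz$ is uniform on a coset of $\F_q^\ell\otimes\sU_B$. Given $\bz_\sV$ as well, it is uniform on a coset of $\F_q^\ell\otimes\sV$. These messages determine $\by_{B^c}$, so
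\[
\ell\dim\sV=H\big(\bz\mid(\bx_j)_{j\notin I_B},\bz_\sV\big)\le H(\bz\mid\by_{B^c},\bz_\sV)\le H(\bz\mid\bz_\sV)\le\ell\dim\sV .
\]
Equality holds throughout. Since $\bz_\sV$ is a function of $\bz$, we obtain
\[
\ell\big(d_\sV(B)-d_0(B)\big)=\ell\dim\sV-I(\by;\bz\mid\by_{B^c},\bz_\sV)=H(\bz\mid\by,\bz_\sV).
\]
Consequently,
\begin{equation}\label{eq:fano}
|p_\sV(B)-p_0(B)|\le H(\bz\mid\by)/\ell .
\end{equation}

Now take a sequence of codes achieving $\bm\lambda$ with vanishing error. By Fano's inequality, the right side of \eqref{eq:fano} tends to zero. There are finitely many pairs $(\sV,B)$, so all the values $p_\sV(B)$ converge along a subsequence. The limits satisfy (a), (b) and (c). Finally, $p_{\F_q^k}$ is identically zero and $\sU_{[m]}=\F_q^k$. Applying (b) twice gives $p_\sV([m])=p_0([m])=p_{\F_q^k}([m])=0$.
\end{proof}

The second lemma turns a supermodular function into weights on arcs. For a proper arc $B=[a:b]_m$ and a set function $p$, define
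\[
\nabla p(B)\triangleq p([a:b]_m)-p([a-1:b]_m)-p([a:b+1]_m)+p([a-1:b+1]_m).
\]
This number depends only on the values of $p$ on supersets of $B$.

\begin{lem}\label{lem:difference}
Let $p:2^{[m]}\to\mathbb R$ be nonnegative and supermodular, with $p([m])=0$. Then $\nabla p(B)\ge0$ for every $B\in\cA$, and for every $i\in[m]$,
\[
\sum_{B\in\cA:\,i\in B}\nabla p(B)=p(\{i\}),\qquad
\sum_{B\in\cA_i}\nabla p(B)\le p(\emptyset).
\]
\end{lem}

\begin{proof}
Let $B=[a:b]_m$. If $|B|\le m-2$, then $[a-1:b]_m$ and $[a:b+1]_m$ intersect exactly in $B$, and supermodularity gives $\nabla p(B)\ge0$. If $|B|=m-1$, then $\nabla p(B)=p(B)\ge0$.

For integers $a\le b$, let $P(a,b)=p([a:b]_m)$. This is zero once $b-a+1\ge m$. For $a_0\le b_0$, the following sum therefore has finitely many nonzero terms and telescopes:
\[
\sum_{a\le a_0}\ \sum_{b\ge b_0}\big(P(a,b)-P(a-1,b)-P(a,b+1)+P(a-1,b+1)\big)=P(a_0,b_0).
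\]
Only intervals $[a:b]$ with fewer than $m$ elements contribute. Reduction modulo $m$ maps the intervals of this kind that contain $[a_0:b_0]$ bijectively onto the proper arcs that contain $[a_0:b_0]_m$. Hence, for every arc $A$,
\[
\sum_{B\in\cA:\,B\supseteq A}\nabla p(B)=p(A).
\]
The choice $A=\{i\}$ gives the first identity. Inclusion--exclusion and supermodularity then give
\[
\sum_{B\in\cA_i}\nabla p(B)=p(\{i\})+p(\{i+1\})-p(\{i,i+1\})\le p(\emptyset).\qedhere
\]
\end{proof}

We can now prove the theorem. The weights come from $p_0$ alone, and each inequality in \eqref{eq:admissible} is certified by a suitable $p_\sV$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rational points are dense in the polytope of admissible vectors. By Theorem~\ref{thm:achievability}, the set on the right side of the statement is contained in $\cR_{\rm lin}$. In view of \eqref{eq:regions}, it remains to show that it contains $\cR_{\rm ve}$.

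Let $\bm\lambda\in\cR_{\rm ve}$, take the functions from Lemma~\ref{lem:entropy}, and set
\[
\mu_B\triangleq\nabla p_0(B),\qquad B\in\cA.
\]
Lemma~\ref{lem:difference} applies to every $p_\sV$. It gives $\mu_B\ge0$ and, by (c),
\[
\lambda_i(\mu)=k-p_0(\{i\})\le\lambda_i .
\]

To verify \eqref{eq:admissible}, fix $i$ and a nonempty $\cF\subseteq\cA_i$, and let $\sV=\bigcap_{B\in\cF}\sU_B$. If $B\in\cF$ and $B'\supseteq B$, then $\sV\subseteq\sU_{B'}$, so $p_\sV(B')=p_0(B')$ by (b). It follows that $\mu_B=\nabla p_\sV(B)$ for every $B\in\cF$. Therefore
\[
\mu(\cF)=\sum_{B\in\cF}\nabla p_\sV(B)\le\sum_{B\in\cA_i}\nabla p_\sV(B)\le p_\sV(\emptyset)=k-\dim\sV=\dim\sum_{B\in\cF}\sQ_B .
\]
Thus $\mu$ is admissible.
\end{proof}

The converse never used the capacities of the source-to-middle edges. Theorem~\ref{thm:main} therefore also holds when each middle node knows its sources in full, as in \cite{GLSZ}.

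\subsection{The capacity formula}

\begin{cor}\label{cor:capacity}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:LP}
\frac1C=\frac1{C_{\rm lin}}=\min_{\mu\text{ admissible}}\ \max_{i\in[m]}\lambda_i(\mu).
\end{equation}
The capacity is rational and is attained by a linear code of finite block length. It can be computed from $T$ and $\Sigma_1,\ldots,\Sigma_m$ in polynomial time.
\end{cor}

\begin{proof}
The formula follows from Theorem~\ref{thm:main}. It is a linear program with integer data and $m(m-1)+1$ variables. It has a rational optimal solution, which Theorem~\ref{thm:achievability} turns into a code.

For a given rational $\mu$ and each $i$, the function
\[
\cF\mapsto\dim\sum_{B\in\cF}\sQ_B-\mu(\cF),\qquad\cF\subseteq\cA_i,
\]
is submodular and can be evaluated by Gaussian elimination. A violated inequality in \eqref{eq:admissible} can thus be found by $m$ submodular minimizations. Submodular minimization takes polynomial time, and so does linear optimization with a polynomial-time separation routine and constraints of polynomial encoding length \cite{GLS}.
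\end{proof}

For $m=2$, the only proper arcs are $\{1\}$ and $\{2\}$. The region becomes
\[
\lambda_i\ge\dim\sU_{\{i\}}\quad(i=1,2),\qquad\lambda_1+\lambda_2\ge k+\dim(\sU_{\{1\}}\cap\sU_{\{2\}}),
\]
in agreement with the two-user region of \cite{Sun}. The next example shows that two MDS targets of the same size can have different capacities on the same network.

\begin{example}\label{ex:RS}
Let $q=7$, $k=m=3$, $s=6$, and
\[
\Gamma(1)=\Gamma(2)=\{1,2\},\qquad\Gamma(3)=\Gamma(4)=\{2,3\},\qquad\Gamma(5)=\Gamma(6)=\{3,1\}.
\]
Take $\bt_j=(1,\alpha_j,\alpha_j^2)^T$ with distinct $\alpha_j$, and identify checks with polynomials of degree at most two. A single node has check space $\F_7^3$. The check spaces of the three pairs are spanned by the quadratics $(X-\alpha_{2u-1})(X-\alpha_{2u})$, $u\in[3]$. Each $\cA_i$ consists of the three pairs and two single nodes.

For $(\alpha_j)=(1,2,3,4,5,6)$, the quadratics are independent. Weight $1$ on each pair gives load $1$, and so $C=m/k=1$.

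For $(\alpha_j)=(1,6,2,5,3,4)$, they are $X^2-1$, $X^2-4$ and $X^2-2$, which span a plane. Let $w_1$ and $w_2$ be the total weights of the single nodes and of the pairs. Admissibility gives $w_2\le2$ and $2w_1+3w_2\le9$. Hence
\[
\sum_i\lambda_i(\mu)=9-w_1-2w_2\ge7/2 .
\]
Weight $2/3$ on each pair and $1/2$ on each single node is admissible and has load $7/6$ at every node. Thus $C=6/7$.
\end{example}

\section{MDS and Consecutively Independent Targets under Cyclic Access}\label{sec:cyclic}

In this section $m=s$, $1\le r\le s$, and $\Sigma_i=[i:i+r-1]_s$. Then $\Gamma(j)=[j-r+1:j]_s$ is an arc, so Corollary~\ref{cor:capacity} gives the capacity of every target. We now derive closed forms. Source indices are also read modulo $s$, and
\[
L\triangleq r+k-1 .
\]

\subsection{Capacity results}

In contrast with Example~\ref{ex:RS}, the cyclic network treats all MDS targets alike. Recall that $T$ is MDS if every $k$ of its columns are independent.

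\begin{thm}\label{thm:mds}
For every MDS target $T\in\F_q^{k\times s}$ on the cyclic network,
\[
C=C_{\rm lin}=\frac{\min\{r+k-1,s\}}{k}.
\]
\end{thm}

Call $T$ \emph{consecutively independent} if every $k$ cyclically consecutive columns are independent. This class contains the MDS matrices and the generator matrices of cyclic codes. When $k\mid s$, it also contains the \emph{interleaved-sum target} $T=[I_k\ I_k\ \cdots\ I_k]$, which asks for the sum of the messages in each residue class modulo $k$.

For a consecutively independent target, we follow \cite[Lemma~6]{XuGe} and choose, for each $b$, a nonzero $\bq_b\in\F_q^k$ with
\[
\bq_b^T\bt_j=0\qquad\text{for }j\in[b-k+2:b].
\]
This vector is unique up to a scalar.

\begin{thm}\label{thm:consecutive}
Let $T$ be consecutively independent, and consider the cyclic network with $L\le s$. Write $L/k=a+\theta$, where $a$ is an integer and $0\le\theta<1$.
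\begin{enumerate}
\item We have $C\le L/k$. Equality holds if and only if
\begin{equation}\label{eq:dense}
\dim\Span\{\bq_b:b\in J\}\ge\frac kL|J|\qquad\text{for all }i\text{ and all }J\subseteq[i:i+L-1].
\end{equation}
\item We have
\begin{equation}\label{eq:lower}
C\ge\frac{a(a+1)}{a+1-\theta}=\frac Lk-\frac{\theta(1-\theta)}{a+1-\theta}.
\end{equation}
\item If $k\mid s$, then equality holds in \eqref{eq:lower} for the interleaved-sum target.
\end{enumerate}
\end{thm}

The bound \eqref{eq:lower} is within $1/(4a)$ of $L/k$. Whenever $k\nmid L$, it is strictly larger than the lower bound $a$ in \eqref{eq:XG}, although it does not require the MDS property.

If $L=1$, then $r=k=1$, each source with its nonzero coefficient is seen by one node, and $C=1$. Both theorems hold in this case. We assume $L\ge2$ from now on.

\subsection{Targets that meet the cut-set bound}

We first compute the check spaces. For $L\le s$ and $1\le u<L$, let $B(b,u)$ be the proper arc with $L-u$ nodes that ends at $b$.

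\begin{lem}\label{lem:twist}
Let $T$ be consecutively independent and $L\le s$. For $1\le u\le k$, the vectors $\bq_b,\ldots,\bq_{b+u-1}$ form a basis of
\begin{equation}\label{eq:annihilator}
\Span\{\bt_j:j\in[b+u-k+1:b]\}^\perp .
\end{equation}
If also $u<L$, this space is $\sQ_{B(b,u)}$. Every proper arc $B$ with $|B|\ge L$ has $\sQ_B=0$.
\end{lem}

\begin{proof}
We have $\bq_b^T\bt_{b+1}\ne0$, since otherwise $\bq_b$ would be orthogonal to $k$ consecutive columns. The matrix $(\bq_{b+x}^T\bt_{b+1+y})_{0\le x,y<k}$ thus has a nonzero diagonal, and its entries vanish for $y<x$. Hence $\bq_b,\ldots,\bq_{b+k-1}$ are independent. The first $u$ of them lie in the space \eqref{eq:annihilator}, which has dimension $u$.

A proper arc $B$ with $w$ nodes that ends at $b$ has $I_B=[b-w+r:b]_s$. For $w=L-u$, this is the index set in \eqref{eq:annihilator}. For $w\ge L$, it contains $k$ consecutive indices.
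\end{proof}

For $1\le w\le s-1$, the arcs with $w$ nodes in $\cA_i$ are the $w+1$ arcs ending at $i,i+1,\ldots,i+w$. Equivalently, a proper arc $B$ lies in exactly $|B|+1$ of the families $\cA_i$. Let $\mu$ be admissible with $\max_i\lambda_i(\mu)=\lambda$, and define
\[
M_0\triangleq\sum_{B\in\cA}\mu_B,\qquad M_1\triangleq\sum_{B\in\cA}|B|\mu_B .
\]
Summing the inequalities $\lambda_i(\mu)\le\lambda$ and $\mu(\cA_i)\le k$ over $i$ gives
\begin{equation}\label{eq:moments}
M_1\ge s(k-\lambda),\qquad M_0+M_1\le sk .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:consecutive}, part 1]
By Lemma~\ref{lem:twist}, an admissible $\mu$ vanishes on arcs with at least $L$ nodes. Thus $M_1\le(L-1)M_0$, and \eqref{eq:moments} gives
\begin{equation}\label{eq:chain}
Ls(k-\lambda)\le LM_1\le(L-1)(M_0+M_1)\le(L-1)sk .
\end{equation}
Hence $\lambda\ge k/L$, and $C\le L/k$ by \eqref{eq:LP}.

Let $\mu^*$ put weight $k/L$ on each arc $B(b,1)$ and zero elsewhere. Its load is $k-(L-1)k/L=k/L$ at every node. Since $\sQ_{B(b,1)}=\Span\{\bq_b\}$, the vector $\mu^*$ is admissible exactly when \eqref{eq:dense} holds. This proves sufficiency.

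Conversely, suppose that $C=L/k$, and let $\mu$ be optimal in \eqref{eq:LP}. All inequalities in \eqref{eq:chain} are then equalities. So $\mu$ is supported on arcs with $L-1$ nodes, and for every $i$ we have $\mu(\cA_i)=k$ and $\lambda_i(\mu)=k/L$. Among the arcs of this length in $\cA_i$, only $B(i,1)$ misses $i+1$. Therefore
\[
\mu_{B(i,1)}=\mu(\cA_i)-\sum_{B\ni i+1}\mu_B=\lambda_{i+1}(\mu)=k/L .
\]
Thus $\mu=\mu^*$, and \eqref{eq:dense} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mds}]
First let $L\le s$. We verify \eqref{eq:dense}. After shifting the indices, we may take the window to be $[1:L]$. Close this window into a cycle of length $L$, and let $S_1,\ldots,S_L$ be its runs of $k$ consecutive positions, one for each starting point. We claim that every run indexes a basis among the vectors $\bq_b$.

For a run that does not wrap around, this is Lemma~\ref{lem:twist}. Any other run is $[1:u]\cup[r+u:L]$ for some $1\le u\le k-1$. By the same lemma,
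\begin{align*}
\Span\{\bq_1,\ldots,\bq_u\}&=\Span\{\bt_j:j\in[u-k+2:1]\}^\perp,\\
\Span\{\bq_{r+u},\ldots,\bq_L\}&=\Span\{\bt_j:j\in[r+1:r+u]\}^\perp .
\end{align*}
The two index sets on the right are disjoint and have $k$ elements in total. They lie in $[u-k+2:r+u]$, which has $L\le s$ elements, so they index $k$ distinct columns of $T$. These columns span $\F_q^k$ by the MDS property. The two spaces, of dimensions $u$ and $k-u$, therefore intersect in zero. This proves the claim.

Each position belongs to $k$ runs. For $J\subseteq[1:L]$, we conclude that
\[
k|J|=\sum_{c=1}^L|J\cap S_c|\le L\dim\Span\{\bq_b:b\in J\}.
\]
This is \eqref{eq:dense}, and so $C=C_{\rm lin}=L/k$.

If $L>s$, let each node use only its first $s-k+1$ sources. The case $L=s$ then gives a linear code of rate $s/k$, which meets the bound $C\le m/k$.
\end{proof}

\subsection{The lower bound and interleaved sums}

When \eqref{eq:dense} fails, part of the weight must move to shorter arcs. We illustrate this before giving the general proof.

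\begin{example}
Let $k=2$, $r=4$ and $s=6$, so that $L=5$. An MDS target has capacity $5/2$, whereas \eqref{eq:XG} guarantees rate $2$. For interleaved sums, the vectors $\bq_b$ alternate between two directions. A window of five contains one direction three times, so \eqref{eq:dense} fails.

Put weight $1/3$ on each arc with four nodes and $1/12$ on each arc with three nodes. In any $\cA_i$, the four-node arcs of one direction weigh at most $1$, and the total weight is $5/3+4/12=2$. Since three-node arcs have check space $\F_q^2$, the weights are admissible. Their load is $2-4/3-3/12=5/12$, and part 3 of Theorem~\ref{thm:consecutive} shows that $C=12/5$. The bound \eqref{eq:sp} gives only $5/2$, because each part of a partition needs at least four nodes.
\end{example}

Write $L=ak+\rho$, so that $\theta=\rho/k$. If $\rho=0$, every window of $L$ vectors $\bq_b$ splits into $a$ bases. Then \eqref{eq:dense} holds and $C=a$, which proves parts 2 and 3. We may therefore assume $1\le\rho\le k-1$.

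\begin{proof}[Proof of Theorem~\ref{thm:consecutive}, part 2]
The arcs $B(b,1)$ have $L-1$ nodes, and the arcs $B(b,\rho+1)$ have $ak-1\ge1$ nodes. For every $b$, set
\[
\mu_{B(b,1)}=\alpha\triangleq\frac1{a+1},\qquad
\mu_{B(b,\rho+1)}=\beta\triangleq\frac{k-\rho}{ka(a+1)},
\]
and give all other arcs weight zero. Since $L\alpha+ak\beta=k$, the load at every node is
\[
k-(L-1)\alpha-(ak-1)\beta=\alpha+\beta=\frac{a+1-\theta}{a(a+1)} .
\]
It remains to show that $\mu$ is admissible.

After shifting the indices, consider a family $\cF\subseteq\cA_0$ of arcs of positive weight. Its members have the form $B(b,1)$ with $b\in[0:L-1]$, or $B(b,\rho+1)$ with $b\in[0:ak-1]$. Let
\[
\mathscr W=\sum_{B\in\cF}\sQ_B,\qquad d=\dim\mathscr W,\qquad J=\{b\in[0:L-1]:\bq_b\in\mathscr W\}.
\]
By Lemma~\ref{lem:twist}, $B(b,1)\in\cF$ implies $b\in J$, and $B(b,\rho+1)\in\cF$ implies $[b:b+\rho]\subseteq J$. For $0\le u<a$, let $g_u$ count the $b\in[uk:uk+k-1]$ with $[b:b+\rho]\subseteq J$. Then
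\begin{equation}\label{eq:weightF}
\mu(\cF)\le\alpha|J|+\beta\sum_{u=0}^{a-1}g_u .
\end{equation}

Partition $[0:L-1]$ into the intervals
\[
X_u=[uk:uk+\rho-1]\quad(0\le u\le a),\qquad Y_u=[uk+\rho:uk+k-1]\quad(0\le u<a),
\]
and put $\xi_u=|J\cap X_u|$ and $\eta_u=|J\cap Y_u|$. Both $X_u\cup Y_u$ and $Y_u\cup X_{u+1}$ consist of $k$ consecutive indices, so they index bases. Hence $\xi_u+\eta_u\le d$ and $\eta_u+\xi_{u+1}\le d$. Multiply these inequalities by $a-u$ and $u+1$, respectively, and sum over $0\le u<a$. Each $\xi_u$ receives coefficient $a$, and each $\eta_u$ receives coefficient $a+1$. Thus
\begin{equation}\label{eq:blocks}
a|J|+\sum_{u=0}^{a-1}\eta_u\le a(a+1)d .
\end{equation}

We next show that
\begin{equation}\label{eq:gu}
(k-\rho)g_u\le k\eta_u .
\end{equation}
If $Y_u\subseteq J$, this follows from $\eta_u=k-\rho$ and $g_u\le k$. Otherwise, pick $c\in Y_u\setminus J$. Every $b$ counted by $g_u$ satisfies $b+\rho<c$ or $b>c$. Send $b$ to $b+\rho$ in the first case, and to $b$ in the second. This is an injection into $J\cap Y_u$, so $g_u\le\eta_u$, and \eqref{eq:gu} holds again.

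Combining \eqref{eq:weightF}, \eqref{eq:gu} and \eqref{eq:blocks}, we obtain
\[
\mu(\cF)\le\frac{a|J|+\sum_u\eta_u}{a(a+1)}\le d .
\]
So $\mu$ is admissible, and \eqref{eq:lower} follows from \eqref{eq:LP}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consecutive}, part 3]
Let $\mu$ be admissible with maximum load $\lambda$, and let $G_b=B(b,\rho)$. This arc has $ak$ nodes, and its check space has dimension $\rho$. For interleaved sums, this space depends only on $b$ modulo $k$.

The $a+1$ arcs $G_i,G_{i+k},\ldots,G_{i+ak}$ all belong to $\cA_i$, and they are distinct because $ak<s$. Let $\cF_i$ consist of the arcs with at most $L-1$ nodes that contain one of them. Then $\cF_i\subseteq\cA_i$, and $\sQ_B\subseteq\sQ_{G_i}$ for every $B\in\cF_i$. Hence
\[
\mu(\cF_i)\le\rho .
\]

An arc $B$ with at most $L-1$ nodes contains exactly $(|B|-ak+1)^+$ of the arcs $G_b$. Their endpoints $b$ are consecutive and number at most $\rho<k$, so they are distinct modulo $k$. Each $G_b$ appears in the list above for exactly $a+1$ values of $i$, all congruent to $b$ modulo $k$. Thus $B$ belongs to exactly $(a+1)(|B|-ak+1)^+$ of the families $\cF_i$. Longer arcs have weight zero, so summing over $i$ gives
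\[
(a+1)\big(M_1-(ak-1)M_0\big)\le\sum_{i=1}^s\mu(\cF_i)\le s\rho .
\]
Together with \eqref{eq:moments}, this yields
\begin{align*}
aks(k-\lambda)\le akM_1&=(ak-1)(M_0+M_1)+\big(M_1-(ak-1)M_0\big)\\
&\le(ak-1)sk+\frac{s\rho}{a+1}.
\end{align*}
Rearranging gives $\lambda\ge(a+1-\theta)/(a(a+1))$. By \eqref{eq:LP}, equality holds in \eqref{eq:lower}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under circular-arc access, the optimal loads for any linear target are determined by one weight per proper arc. Admissible rational weights produce linear codes, and the entropies of any code produce admissible weights. The optimization over block lengths and row spaces in \cite{XuGe} thus reduces, on these networks, to a finite linear program whose value also governs nonlinear codes.

On the cyclic network, the program shows that every MDS target meets the cut-set bound. It also explains the role of divisibility when $r+k-1\le s$. If $k$ divides $r+k-1$, consecutive independence is enough to meet the bound. Otherwise the finer condition \eqref{eq:dense} decides, and interleaved sums fail it.

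Two questions remain. First, Lemma~\ref{lem:entropy} holds for every access system, but the construction and the decomposition into weights rely on the circular order. We do not know for which other systems the lemma gives a tight converse. Second, our model has no stragglers, and it would be useful to have a comparable formula for prescribed targets when some middle nodes may fail to respond.

\end{document}
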